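# An Arbitrarily Small Relaxation of the Capture-Radius Condition Makes Reach-Avoid Games with Delayed Defenders PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planar reach-avoid games in which faster defenders observe a single attacker with constant delays. Zhao, Yan, He and Duan decide such games by a convex program, in which two defenders determine the outcome. They assume that each capture radius exceeds the distance the attacker can travel during the corresponding delay. We relax this inequality by a factor $\Lambda$. For every fixed rational speed ratio $\alpha>1$ and every $\Lambda>\alpha$, we prove that deciding whether the defenders can guarantee a win is PSPACE-hard when their number is part of the input. The target is a half-plane and there are no obstacles. In the same class, approximating the guaranteed value within a certain inverse-polynomial error is NP-hard, and the smallest winning coalition can be arbitrarily large. Since $\alpha$ may be close to one, every relaxation $\Lambda=1+\varepsilon$ has these consequences.

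**Index Terms:** reach-avoid differential games, information delay, computational complexity, coalitions.

## I. Introduction

In a reach-avoid differential game, an attacker tries to enter a target region before a team of defenders captures it. The subject goes back to Isaacs [1]. The dimension of the Hamilton-Jacobi-Isaacs equation grows with the team, so multiplayer games are usually treated geometrically. One computes the region that the attacker can reach ahead of each defender and tests whether the intersection of these regions meets the target.

This method leads to small coalitions, which can then be assigned to attackers by matching [2], [3]. Zhao and Ji [4] trace the coalition bounds to Helly's theorem. For games without delay, they show that the bounds fail with sufficiently slow defenders, several targets, or obstacles. Hardness results are known when further complications are present. These include the assignment problem with many attackers [3] and pursuit in three-dimensional polyhedral environments [5], [6].

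Information lag is a classical topic in pursuit games [1], [7]. Zhao, Yan, He and Duan [8] recently studied reach-avoid games in which defender $D_i$ has delay $\tau_i$ and capture radius $r_i$. They derive convex delayed attack regions, decide the one-attacker game by a convex program, and conclude that two defenders suffice. They assume $r_i>\bar v_A\tau_i$, where $\bar v_A$ is the attacker's maximum speed, and motivate this condition by finite termination. It is natural to ask whether a similar theory exists under the weaker condition $\Lambda r_i>\bar v_A\tau_i$.

We answer this question for every fixed rational speed ratio $\alpha>1$ and every $\Lambda>\alpha$. Our contributions, all for one attacker and a half-plane target, are the following.

1. Deciding whether the defenders can guarantee a win is PSPACE-hard. Unless P = PSPACE, no polynomial-time criterion valid for all speed ratios above one tolerates any fixed $\Lambda>1$.
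2. For some constant $c$, it is NP-hard to distinguish guaranteed value zero from guaranteed value at least $N^{-c}$. Here $N$ is the number of defenders, and the attacker starts at unit distance from the target.
3. Smallest winning coalitions have unbounded size. This statement needs no complexity assumption.

The reduction starts from the subset-sum games of Fearnley and Jurdziński [9], which build on Travers [10]. Encoding a partition problem by disks that cover a segment is familiar from sensor barrier coverage [11]. The new step is to realize alternating choices through unequal delays, with every ratio $\bar v_A\tau_i/r_i$ below $\Lambda$. Our proofs do not use the results of [8].

Section II formulates the game. Section III analyzes the encounter with one defender. Section IV constructs the team and proves the theorems. Section V gives an example, and Section VI concludes.

## II. Problem Formulation

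We use the model of [8] with one attacker $A$ and defenders $D_1,\dots,D_N$. Their positions in the plane satisfy
$$\|\dot{\mathbf x}_A\|\le\bar v_A,\qquad \|\dot{\mathbf x}_{D_i}\|\le\bar v_{D_i}.$$
Capture occurs when $\|\mathbf x_A-\mathbf x_{D_i}\|\le r_i$ for some $i$. The game ends at the first time $t_f$ at which $A$ is captured or enters the target $\mathcal T$. For convenience, all trajectories are continued beyond $t_f$.

A *team strategy* assigns defender trajectories to each attacker trajectory so that, for $t\ge\tau_i$, the position $\mathbf x_{D_i}(t)$ depends only on $\mathbf x_A|_{[0,t-\tau_i]}$. Strategies may use memory and the initial data. Delayed observations of teammates add nothing, because they are determined by the same history.

The defenders *can guarantee a win* if some team strategy captures every attacker trajectory before it enters $\mathcal T$. The cost and the guaranteed value are
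$$J=\inf_{0\le t\le t_f}\operatorname{dist}(\mathbf x_A(t),\mathcal T),\qquad V=\sup_{\text{team strategies}}\ \inf_{\mathbf x_A}J.$$

**Assumption 1** (Initial Conditions and Relaxed Capture-Radius Condition).

1. $D_i$ is at rest during $[0,\tau_i]$.
2. $\mathbf x_A^0\notin\mathcal T$.
3. $\bar v_{D_i}=\alpha\bar v_A$, where $\alpha>1$.
4. $\|\mathbf x_{D_i}^0-\mathbf x_A^0\|>r_i+\bar v_A\tau_i$.
5. $\Lambda r_i>\bar v_A\tau_i$.

For $\Lambda=1$ this is the assumption of [8], with a common defender speed. From now on we fix a rational $\alpha$ and a number $\Lambda$ with $1<\alpha<\Lambda$, and take
$$\bar v_A=1,\qquad \mathbf x_A^0=(0,1),\qquad \mathcal T=\{(x,y):y\le0\}.$$
An instance lists the initial positions, radii and delays of the defenders as rational numbers in binary.

## III. One-Attacker-One-Defender Encounters with Information Delay

The games we construct are decided near the origin at a time close to $1$. This section describes what a single defender can do there. We use small parameters $\eta$, $a$ and $\lambda$ with
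$$0<a\le\eta^8,\qquad\lambda=a^{10}.$$
In this section, constants in $O(\cdot)$ depend only on $\alpha$, and $\eta$ is smaller than a threshold depending only on $\alpha$.

### A. Analysis of the Capture Condition

Write an arbitrary attacker trajectory as
$$\mathbf x_A(t)=\big(\lambda Z(t),\,y_A(t)\big),\qquad y_A(t)=1-t+\tfrac12\lambda^2E(t).$$
Thus $Z(0)=E(0)=0$, and $E$ measures the lag behind a vertical descent at full speed.

A defender of *type* $(\rho,m,p,h)$ has
$$r=\frac\rho\alpha,\quad \sigma=\frac m{\alpha^2},\quad \tau=1-\sigma,\quad \mathbf x_D^0=\Big(\lambda p,\ -r-\alpha\sigma+\tfrac12\alpha\lambda^2h\Big).$$
For $t\ge\tau$ we write its trajectory as
$$\mathbf x_D(t)=\Big(\lambda P(t),\ -r+\alpha(t-1)+\tfrac12\alpha\lambda^2\big(h-C(t)\big)\Big),$$
so that $P(\tau)=p$ and $C(\tau)=0$. We call $\sigma$ its *horizon*, because $P(1)$ depends only on $\mathbf x_A|_{[0,\sigma]}$.

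The defender is *regular* if
$$\tfrac12\le\rho\le1,\qquad \tfrac14a^5\le m\le\tfrac12,\qquad |p|,|h|\le50.$$
Its initial capture disk then lies strictly below $y=0$. Since $\tau<1$, this implies condition 4 of Assumption 1.

**Lemma 1** (Exact Form of the Constraints). *The speed bounds are equivalent to the following inequalities for increments over all time intervals:*
$$(\Delta Z)^2\le\Delta t\,\Delta E-\tfrac14\lambda^2(\Delta E)^2,\qquad (\Delta P)^2\le\alpha^2\Big[\Delta t\,\Delta C-\tfrac14\lambda^2(\Delta C)^2\Big].\tag{1}$$
*In particular, $E$ and $C$ are nondecreasing. For $t\ge\tau$,*
$$r^2-\|\mathbf x_A-\mathbf x_D\|^2=\lambda^2\rho\,\Psi-2r(1+\alpha)y_A-g^2,\tag{2}$$
*where*
$$\Psi=h+E-C-\frac{(Z-P)^2}\rho,\qquad g=(1+\alpha)y_A-\tfrac12\alpha\lambda^2(h+E-C).$$

*Proof.* Expanding the squared displacements gives (1). Since $t-1=\lambda^2E/2-y_A$, the vertical separation of the players is $r+g$. Their squared distance is $\lambda^2(Z-P)^2+(r+g)^2$, which gives (2). ∎

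Define the attacker's *landing point* $s$ and *waste* $W$ by
$$s=Z(1),\qquad W=E(1)-s^2.$$
By (1),
$$W\ge\frac{(s-Z(t))^2}{1-t}-s^2\qquad(0\le t<1).\tag{3}$$
Taking $t=0$ gives $W\ge0$. The defender's *score* is
$$\Phi=h+E(1)-\frac{(P(1)-p)^2}m-\frac{(s-P(1))^2}\rho.\tag{4}$$

Let $t_*$ be the first time at which $y_A=0$. Two classes of attacker trajectories will be used.

- A *dive* descends at full speed, with $Z$ piecewise linear, $|\dot Z|\le3$, and $Z$ constant after time $1$. Then $\dot E=\dot Z^2+O(\lambda^2)$, and $E(t)\le E(1)\le10$ for all $t$.
- A trajectory is *timely* if $t_*<1+12\lambda^2$. Then $t_*\ge1$, $E(t_*)<24$, $|s|<5$ and $Z(t_*)=s+O(\lambda)$.

A dive *passes* a defender if that defender does not capture it during $[0,t_*]$. A defender *stops* a trajectory if
$$r^2-\|\mathbf x_A(t_*)-\mathbf x_D(t_*)\|^2\ge\lambda^2a^5.$$

**Lemma 2** (Passing and Stopping). *Consider any motion of a regular defender.*

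*(i) A dive with $\Phi\le-a^4$ passes it.*

*(ii) It stops a timely trajectory if $C(t_*)=O(1)$ and $\Psi(t_*)\ge a^4/2$.*

*Proof.* (i) Capture before time $\tau$ is impossible. Suppose it occurs at $t\in[\tau,t_*]$. By (2),
$$0\le\frac{2(1+\alpha)y_A(t)}{\alpha\lambda^2}\le\Psi(t)\le h+E(t)\le60.$$
Hence $y_A(t)=O(\lambda^2)$, and both $C(t)$ and $P(t)$ are $O(1)$. It follows that $t=1+O(\lambda^2)$. The speed bounds then give $Z(t)=s+O(\lambda)$ and $P(t)=P(1)+O(\lambda)$.

By (1), $(P(t)-p)^2\le mC(t)+O(\lambda^2)$, so
$$(P(1)-p)^2/m\le C(t)+O(\lambda/m).$$
Together with $E(t)\le E(1)$, this yields $\Phi\ge\Psi(t)-O(\lambda/m)\ge-O(a^5)$, a contradiction.

(ii) At $t_*$ we have $y_A=0$ and $g=O(\lambda^2)$. The right side of (2) is therefore at least $\lambda^2a^4/4-O(\lambda^4)\ge\lambda^2a^5$. ∎

### B. Defenders with a Prescribed Profile

We next choose the type so that the score has a convenient form. Let $q(s)=-\kappa s^2+\beta s+q(0)$, with $0\le\kappa\le\frac12$, and let $0<\omega\le\frac12$. The defender with *profile* $(q,\omega)$ has type
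$$\rho=\frac1{1+\kappa+\omega},\quad m=\frac1{1+\kappa}-\rho,\quad p=\frac{\beta}{2(1+\kappa)},\quad h=q(0)+(1+\kappa)p^2.$$
Note that $\omega/4\le m\le\omega$. Its *aim* is
$$d=p+\frac{m+\rho}{m}\,(P(1)-p),$$
which depends only on the attacker's motion up to the horizon.

**Lemma 3** (Score and Aiming Strategy). *A regular defender with profile $(q,\omega)$ has score*
$$\Phi=q(s)+W-\omega(s-d)^2.\tag{5}$$
*Let $0\le t_0\le\sigma/2$, and prescribe an aim $d\in[-50,50]$ as any function of $\mathbf x_A|_{[0,t_0]}$. The defender has a strategy that realizes this aim and stops every timely trajectory for which*
$$\Phi\ge a^4+5\alpha^2t_0(d-p)^2.\tag{6}$$

*Proof.* Completing the square gives
$$\frac{(P(1)-p)^2}m+\frac{(s-P(1))^2}\rho=\frac{(s-p)^2}{m+\rho}+\Big(\frac1\rho-\frac1{m+\rho}\Big)(s-d)^2.$$
The right side equals $(1+\kappa)(s-p)^2+\omega(s-d)^2$. Since $h+s^2-(1+\kappa)(s-p)^2=q(s)$, we obtain (5).

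Put $X=(1+\kappa)m(d-p)$. The defender rises vertically at full speed until time $\tau+t_0$, when it knows $d$. It then rises at full speed with constant $\dot P=X/(\sigma-t_0)=O(1)$. This realizes the aim. On the second segment $\dot C=\dot P^2/\alpha^2+O(\lambda^2)$, so
$$C(t_*)=\frac{X^2}{\alpha^2(\sigma-t_0)}+O(\lambda^2)\le\frac{X^2}m+5\alpha^2t_0(d-p)^2+O(\lambda^2).$$
Thus $C(t_*)=O(1)$ and $\Psi(t_*)\ge\Phi-5\alpha^2t_0(d-p)^2-O(\lambda)$. Lemma 2(ii) applies. ∎

### C. Two Auxiliary Defenders

The first auxiliary defender handles trajectories that are not timely. Set
$$T=\frac{\alpha+2}{\alpha-1},\qquad R=2\alpha(T+2).$$
The *closer* has type $(\alpha R,\alpha^2/2,0,-12)$. Its radius is $R$, its delay is $1/2$, and its initial disk lies strictly below $y=0$.

**Lemma 4** (The Closer). *Every dive passes the closer, whatever the closer does. If the closer rises vertically at full speed, its disk contains the attacker at time $T$, and it stops every trajectory with $1+12\lambda^2\le t_*\le T+1$.*

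*Proof.* Against a dive, $\Psi\le E-12<0$, so (2) excludes capture up to $t_*$.

When the closer rises vertically, the top of its disk has height $H(t)=\alpha(t-1)-6\alpha\lambda^2$. We have $T+1\le H(T)\le R$. At time $T$, its disk therefore contains the disk of radius $T$ about $(0,1)$.

For $t_*$ in the stated range, $\alpha(t_*-1)/2\le H(t_*)\le R$. The arrival point $(x,0)$ satisfies $x^2\le t_*^2-1\le(T+2)(t_*-1)$. Hence, at time $t_*$,
$$R^2-\|\mathbf x_A-\mathbf x_D\|^2\ge RH-x^2\ge(\alpha^2-1)(T+2)(t_*-1)\ge\lambda^2.\qquad∎$$

The second auxiliary defender forces the attacker to begin almost vertically. Put
$$\tau_\circ=\frac1{1+\eta^2},\qquad\sigma_\circ=1-\tau_\circ,\qquad\gamma=2a^2.$$
The *shadow* is the regular defender of type $(\tau_\circ,\alpha^2\sigma_\circ,-\gamma,-\gamma)$. Its delay is $\tau_\circ$.

**Lemma 5** (The Shadow).

*(i) The shadow has a strategy under which every timely trajectory that it does not stop satisfies*
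$$s>-\tfrac34,\qquad W\ge\eta^2s^2-O(a).\tag{7}$$

*(ii) Every dive with $E(1)\le3a^2/2$ passes the shadow.*

*(iii) Fix a strategy of the shadow and the part of a dive on $[0,\sigma_\circ]$, with $E(\sigma_\circ)\le a^2$. Extend $Z$ linearly to $Z(1)=s$. Then either all the resulting dives with $s\in[1,\frac52]$ pass the shadow, or all those with $s\in[-\frac52,-1]$ do.*

*Proof.* (i) Let the shadow copy what it observes:
$$P(t)=-\gamma+Z(t-\tau_\circ),\qquad C(t)=E(t-\tau_\circ)/\alpha^2.$$
Since $\alpha>1$, the first inequality in (1) implies the second, so this motion is admissible.

Put $t'=t_*-\tau_\circ\in[\sigma_\circ,1]$ and $\zeta=Z(t_*)-Z(t')$. By (1), $E(t_*)\ge E(t')+\zeta^2/\tau_\circ$. In particular $|\zeta|<5$, and
$$\Psi(t_*)\ge(1-\alpha^{-2})E(t')-\gamma\Big[1+\frac{2\zeta+\gamma}{\tau_\circ}\Big].$$
The bracket is at most $12$. If $(1-\alpha^{-2})E(t')\ge13\gamma$, Lemma 2(ii) shows that the trajectory is stopped.

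Otherwise $E(t')=O(a^2)$. By (1), both $Z(t')$ and $Z(\sigma_\circ)$ are $O(a)$. Now (3) at $t=\sigma_\circ$ gives the second inequality in (7). Also $\zeta=s+O(a)$. If $s\le-3/4$, the bracket is at most $-1/3$, and the trajectory is again stopped.

(ii) Here $\Phi\le E(1)-\gamma\le-a^2/2$, so Lemma 2(i) applies.

(iii) All these dives produce the same $P(1)$, and
$$\Phi\le-a^2+\frac{(s-Z(\sigma_\circ))^2-(s-P(1))^2}{\tau_\circ}+O(\lambda^2).$$
The fraction is affine in $s$ and nonpositive at $s=Z(\sigma_\circ)\in[-a,a]$. It is therefore nonpositive on one of the two half-lines issuing from this point. Apply Lemma 2(i). ∎

## IV. Multiplayer Reach-Avoid Game and Coalitions with Information Delay

We now assemble these defenders into a team that simulates a finite game.

### A. Batch Covering

An instance of *batch covering* has $M$ bins with positive integer demands $B_1,\dots,B_M$, and items $1,\dots,I$ with positive integer sizes $\ell_i$. The items are partitioned into nonempty batches $\mathcal I_k^{+1},\mathcal I_k^{-1}$, $k=1,\dots,n$.

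In round $k$, an adversary chooses $e_k\in\{\pm1\}$. This *withholds* $\mathcal I_k^{e_k}$ and *releases* $\mathcal I_k^{-e_k}$. A packer then irrevocably places each released item in a bin or discards it. The packer wins if every bin finally has load at least its demand.

**Lemma 6** (Hardness of Batch Covering). *Deciding whether the packer has a winning strategy is PSPACE-hard. It is NP-hard when $n=1$ and all numbers, including $I$, are bounded by a polynomial in $M$.*

*Proof.* In a subset-sum game, a universal and an existential player alternately choose one number from each of $2n$ given pairs of natural numbers. The universal player starts, and the existential player wins if the sum equals a given $Q$. Deciding the winner is PSPACE-complete [9].

Subtract the smaller member from each pair and adjust $Q$. The universal pairs become $\{0,u_k\}$ and the existential pairs $\{0,v_k\}$. Put $S=\sum_k(u_k+v_k)$. We may assume $0\le Q\le S$. With $G_k=4^k(S+1)$, let the two batches of round $k$ have sizes
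$$\{G_k+u_k,\ 2G_k,\ v_k\}\quad\text{and}\quad\{G_k,\ 2G_k+u_k,\ v_k\},$$
omitting $v_k$ if it is zero. Take two bins, with
$$B_1=Q+\sum_kG_k,\qquad B_2=S-Q+2\sum_kG_k.$$

The released sizes always sum to $B_1+B_2$. The packer therefore wins exactly when nothing is discarded and bin 1 has load $B_1$. Divide this load by $S+1$ with remainder. By uniqueness of binary expansion, bin 1 must contain the first item of every released batch and none of the second items. The remaining requirement is that the chosen $u_k$ and $v_k$ sum to $Q$, which is the subset-sum game.

For the second claim, take an instance of the strongly NP-complete problem 3-PARTITION [12]. It asks whether $3M$ integers in $(B/4,B/2)$ with sum $MB$ can be split into $M$ groups of sum $B$. Use one round, two copies of this list as the batches, and $M$ demands equal to $B$. ∎

### B. Construction of the Team

Fix an instance of batch covering, and let $L=\sum_i\ell_i+\sum_jB_j$. Fix a rational $\kappa_0\in(0,\frac12]$ with $\alpha(1+2\kappa_0)<\Lambda$.

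From here on, $O(\cdot)$ may hide a constant depending on $\alpha,\Lambda$ times a fixed power of $L$. We take $\eta=1/(K_0L^{c_0})$, where the integers $K_0,c_0$ depend only on $\alpha,\Lambda$. They are chosen large enough for the finitely many estimates below, all of which are uniform in the indices. Define
$$\omega_k=\eta^{4(n+1-k)}\ \ (0\le k\le n),\qquad a=\omega_0,\qquad t_k=\eta^3\omega_k\ \ (1\le k\le n),\qquad\delta=\eta^2a.$$
Then $\omega_{k-1}<t_k<\omega_k\le\eta^4<\sigma_\circ$ for $1\le k\le n$.

The team consists of the closer, the shadow, and the following defenders.

**Runners.** Item $i\in\mathcal I_k^e$ has a *post* $c_i=e(a+i\delta)$ and a *runner* with profile $(q_i,\omega_k)$, where
$$q_i(s)=\kappa_i\Big[\frac{\delta^2}4-(s-c_i)^2\Big],\qquad\kappa_i=\eta^2\Big(1-\frac{\omega_k\ell_i^2}4\Big).$$
Its horizon satisfies $2t_k\le\sigma_i\le\omega_k$, and $p_i=O(a)$. Since $a\le\eta^4\omega_k$, equation (5) gives, for $|s|\le5$,
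$$\Phi_i=W-\eta^2s^2+\omega_k\Big[\Big(\frac{\eta\ell_is}2\Big)^2-(s-d_i)^2+O(\eta^4)\Big].\tag{8}$$

**Walls.** Represent bin $j$ by the interval
$$\mathcal B_j=\{b_j(1+\eta\xi):0\le\xi\le B_j-\tfrac12\},\qquad b_j=1+j/M.$$
The *marks* are $-1$, $6$, the posts, and the endpoints of these intervals. Set $\theta(c_i)=t_ka^2/2$ for a post of round $k$, and $\theta=0$ at the other marks.

For each pair of consecutive marks $u<v$ such that $[u,v]$ is not a bin interval, introduce a *wall* with profile $(q,a^5)$, where
$$q(s)=\kappa_0(s-u)(v-s)-\bar\theta(s).$$
Here $\bar\theta$ is the affine function that agrees with $\theta$ at $u$ and $v$.

We have $v-u\ge\delta$ and $0\le\theta\le\eta^3\delta^2$, so $|\bar\theta'|\le\kappa_0(v-u)/4$. If $w$ is the endpoint nearer to $s$, it follows that
$$q(s)\ge-\theta(w)+\tfrac14\kappa_0\delta\,|s-w|\qquad\text{for }s\in[u,v],\tag{9}$$
$$q(s)\le-\theta(w)-\tfrac12\kappa_0|s-u|\,|s-v|\qquad\text{for }s\notin(u,v).\tag{10}$$

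There are $N=2I+M+3$ defenders. The runners and walls are regular, and their delay-to-radius ratios are less than $\alpha/\rho\le\alpha(1+2\kappa_0)<\Lambda$. The ratio is $\alpha$ for the shadow and less than $1$ for the closer. All initial disks lie strictly below $y=0$. Hence Assumption 1 holds. The data are rational and computable in time polynomial in $I$, $M$ and $\log L$.

The construction works as follows. A slight drift of the attacker during round $k$ threatens the posts on one side and ties down their runners. The runners of that round on the other side become free to cover parts of the bins. Their horizons force them to choose bins before they see the next round.

### C. Verification of the Strategies

**Lemma 7** (Strategy for the Defenders). *If the packer has a winning strategy, then some team strategy captures every attacker trajectory by time $T$ and ensures $J\ge\lambda^3$.*

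*Proof.* The closer and the shadow use the strategies of Lemmas 4 and 5(i). Each wall uses Lemma 3 with $t_0=0$ and $d=p$. Its term $\omega(s-d)^2$ is $O(a^5)$, so it stops a timely trajectory whenever $q(s)+W\ge a^3$.

Let $e_k=+1$ if $Z(t_k)\ge0$, and $e_k=-1$ otherwise. Feed these signs to the packer's winning strategy. A runner of round $k$ uses Lemma 3 with $t_0=t_k$, so its aim may depend on $e_1,\dots,e_k$.

If item $i$ is withheld or discarded, take $d_i=c_i$. If it is placed in bin $j$ when that bin has load $\Sigma$, put
$$X_i=\big[\vartheta\Sigma-\tfrac18,\ \vartheta(\Sigma+\ell_i)-\tfrac18\big],\qquad\vartheta=1-\frac1{4L},$$
and take $d_i=b_j(1+\eta\xi_i)$, where $\xi_i$ is the midpoint of $X_i$. Items within a batch are processed in order of index. Since the packer wins, the intervals $X_i$ for bin $j$ cover $[-\frac18,B_j-\frac38]$.

Consider a timely trajectory that the shadow does not stop. It satisfies (7) and $s<5$, so one of the following cases occurs.

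*Case 1: $s$ is within $\delta/4$ of some $\mathcal B_j$.* Then $s=b_j(1+\eta\xi)$ with $\xi\in X_i$ for an item $i$ placed in bin $j$, say in round $k$. By (7) and (8),
$$\Phi_i\ge\omega_k\eta^2b_j^2\Big[\frac{(1-\vartheta^2)\ell_i^2}4-O(\eta)\Big]\ge\frac{\omega_k\eta^2}{20L}.$$
The right side of (6) is $O(\omega_k\eta^3)$, so runner $i$ stops the trajectory.

*Case 2: $|s-c_i|\le\delta/4$ for a withheld item $i$ of round $k$.* By (5) and $W\ge0$,
$$\Phi_i\ge(3\kappa_i-\omega_k)\delta^2/16\ge\eta^6a^2/8.$$
The right side of (6) is $a^4+O(t_ka^2)=O(\eta^7a^2)$. Runner $i$ stops the trajectory.

*Case 3: $|s-c_i|\le\delta/4$ for a released item $i$ of round $k$.* Now $|s|\ge a$ and $sZ(t_k)\le0$. By (3), $W\ge t_ka^2$. By (9), a wall whose interval contains $s$ has
$$q(s)+W\ge t_ka^2/2\ge a^3.$$
It stops the trajectory.

*Case 4: $s$ lies in a wall interval, at least $\delta/4$ from both ends.* By (9), that wall has $q(s)\ge(\kappa_0/16-\eta^3)\delta^2\ge a^3$ and stops the trajectory.

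Together with Lemma 4, this shows that every trajectory with $t_*\le T+1$ is stopped, and hence captured before arrival. Lemma 4 also gives capture by time $T$ for every trajectory.

Finally, suppose that $y=y_A(t)\le1$ at some time $t\le t_f$. Replace the motion after $t$ by a vertical descent. The new trajectory arrives at time $t+y\le T+1$, at depth at least $\lambda^2a^5/(2R)$ inside some capture disk. At time $t$ it was not in the interior of that disk. The speed bounds give $(1+\alpha)y\ge\lambda^2a^5/(2R)$, and so $y\ge\lambda^3$. ∎

**Lemma 8** (Strategy for the Attacker). *If the packer has no winning strategy, then against every team strategy some dive passes all the defenders.*

*Proof.* Fix a team strategy. For signs $e_1,\dots,e_n$, define the *opening* of a dive by
$$\dot Z=\begin{cases}e_1a&\text{on }[0,\omega_1],\\ e_ka&\text{on }(\omega_{k-1},\omega_k],\quad 2\le k\le n,\\ 0&\text{on }(\omega_n,\sigma_\circ].\end{cases}$$
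Then $E(\sigma_\circ)\le a^2$. A runner of round $k$ has horizon at most $\omega_k$, so its aim depends only on $e_1,\dots,e_k$.

Say that item $i$ *serves* bin $j$ if $|d_i-b_j|<1/(2M)$. An item serves at most one bin. Placing each released item in the bin it serves, and discarding the rest, is a legal strategy for the packer. This strategy loses for some sequence of signs. Fix that sequence and a bin $j$ such that
$$\text{the released items serving bin }j\text{ have total size at most }B_j-1.\tag{11}$$
Every dive passes the closer. For the remaining defenders we distinguish two cases.

*Case 1: some withheld item $i$, of round $k$, serves a bin.* Then $d_i>1$. Follow the opening until time $\omega_k$, and continue linearly to $s=c_i$. This leaves $d_i$ unchanged. We have
$$W=\int_0^1(\dot Z-s)^2dt+O(\lambda^2).$$
Since $s=e_k(a+i\delta)$, the integral over $[0,\omega_k]$ is
$$O(a^2\omega_{k-1}+\delta^2\omega_k)=O(\eta t_ka^2).$$
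The function $\dot Z-s$ has integral zero over $[0,1]$ and is constant on $(\omega_k,1)$. By the Cauchy-Schwarz inequality, the integral of its square over $(\omega_k,1)$ is no larger than that over $[0,\omega_k]$.

Therefore $W\le t_ka^2/4$ and $E(1)=s^2+W\le3a^2/2$. The dive passes the shadow by Lemma 5(ii).

The two walls ending at $c_i$ have $q(s)=-t_ka^2/2$. By (10), every other wall has $q(s)\le-\kappa_0\delta^2/2$. Every runner $i'\ne i$ has $q_{i'}(s)\le-\frac34\kappa_{i'}\delta^2\le-\eta^6a^2/2$. Since $t_k\le\eta^7$, all these defenders have
$$\Phi\le q(s)+W\le-t_ka^2/4\le-a^4,$$
whatever their aims. Runner $i$ itself has $\Phi_i\le a^2-\omega_k/2\le-a^4$. Lemma 2(i) shows that the dive passes them all.

*Case 2: no withheld item serves a bin.* Follow the whole opening, and continue linearly to a landing point with $1\le|s|\le\frac52$. The runners' aims do not depend on $s$, and $W=\eta^2s^2+O(a)$. By (8), runner $i$ of round $k$ has $\Phi_i\le-\omega_k\eta^3/2\le-a^4$ unless
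$$|s-d_i|\le\tfrac12\eta\ell_i|s|+\eta^{3/2}.\tag{12}$$

The points of $[-2,-\frac32]$ that satisfy (12) for some $i$ have total measure $O(\eta)$. Choose a point $s_-$ of this interval outside that set.

Next consider $s=b_j(1+\eta\xi)$ with $\xi\in[\frac18,B_j-\frac58]$. Here (12) can hold only if $i$ serves bin $j$. It then confines $\xi$ to an interval of length $\ell_i+O(\eta^{1/2})$. By (11), these intervals have total length at most
$$B_j-1+O(\eta^{1/2})<B_j-\tfrac34.$$
Hence some point $s_+$ of this form violates (12) for every $i$.

For $s\in\{s_-,s_+\}$, every wall interval excludes $s$. Its nearer endpoint is at distance at least $\eta/8$, and its farther endpoint is at distance at least $1/(2M)$. By (10), every wall has
$$\Phi\le-\frac{\kappa_0\eta}{32M}+O(\eta^2)\le-a^4.$$
Both dives therefore pass all runners and walls. By Lemma 5(iii), at least one of them also passes the shadow. ∎

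We can now state the main result.

**Theorem 1** (Complexity of the One-Attacker Game). *Fix a rational $\alpha>1$ and $\Lambda>\alpha$. Consider the games of Section II satisfying Assumption 1, with $N$ part of the input.*

*(i) Deciding whether the defenders can guarantee a win is PSPACE-hard. So is deciding whether $V>0$.*

*(ii) There is a constant $c=c(\alpha,\Lambda)$ such that distinguishing $V=0$ from $V\ge N^{-c}$ is NP-hard, even if all numerators and denominators in the input have absolute value at most $N^c$.*

*Proof.* The construction takes polynomial time. By Lemma 7, a win for the packer gives a guaranteed win for the defenders and $V\ge\lambda^3$. By Lemma 8, a loss for the packer means that every team strategy lets some trajectory enter the target uncaptured, so $V=0$. Lemma 6 now gives (i).

For (ii), use the one-round instances of Lemma 6. Then $L$ and $1/\eta$ are polynomially bounded in $N$, and $\lambda^3=\eta^{240}$. Each input number results from a bounded number of arithmetic operations on polynomially bounded integers. ∎

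For any rational $\varepsilon>0$, the choice $\alpha=1+\varepsilon/2$ and $\Lambda=1+\varepsilon$ gives hardness under the condition
$$r_i>\frac{\bar v_A\tau_i}{1+\varepsilon},$$
with all other assumptions of [8] intact.

The proofs also apply to any closed target that lies in $\{y\le0\}$ and contains $[-3\lambda,3\lambda]\times\{0\}$. The target may therefore be a bounded convex set that contains no defender initially.

### D. Coalitions and Assignment

A *coalition* is a subset of the defenders. It is *winning* if it can guarantee a win when the other defenders are absent.

**Theorem 2** (Unbounded Coalition Size). *Fix a rational $\alpha>1$ and $\Lambda>\alpha$. For every positive integer $K$, there is a one-attacker game with a half-plane target, satisfying Assumption 1, in which the whole team is winning and every winning coalition has at least $2K$ members.*

*Proof.* Apply the construction with one round, one bin of demand $K$, and two batches of $K$ unit items. The packer wins, so the team is winning by Lemma 7.

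Suppose a coalition omits a runner, and fix any strategy for it. Regard absent runners as serving no bin, and choose the sign that releases the batch of the omitted runner. Then (11) holds. The two cases in the proof of Lemma 8 produce a dive that passes the whole coalition. Thus every winning coalition contains all $2K$ runners. ∎

Consequently, a matching formulation restricted to winning coalitions of any fixed size can certify no capture in a game where capture is guaranteed. Replacing the pairs used in [8] by triples, or by larger groups of bounded size, does not extend that formulation to this class.

## V. Illustrative Example

A small instance shows how the order of the delays decides the game. Take two bins with demands $3$ and $5$. In round X, the batches have sizes $\{3,4\}$ and $\{2,5\}$. In round Y, each batch is a single unit item. The construction has $17$ defenders.

Suppose X precedes Y, so that the unit runners have shorter delays than the other runners. The packer wins with loads $(3,\,4+1)$ or $(2+1,\,5)$. By Lemma 7, the defenders can guarantee a win.

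Now reverse the rounds, so that the unit item must be placed first. If it goes into the first bin, the adversary releases $\{3,4\}$. Otherwise the adversary releases $\{2,5\}$. In neither case can both demands be met. By Lemma 8, every team strategy is defeated in the corresponding game.

## VI. Conclusion

For every rational speed ratio $\alpha>1$, relaxing $r_i>\bar v_A\tau_i$ by any factor $\Lambda>\alpha$ makes the one-attacker game with a half-plane target PSPACE-hard. It also removes every bound on the size of a smallest winning coalition. If all speed ratios above one are allowed, the two-defender property of [8] therefore survives no relaxation by a fixed factor. Neither does polynomial-time solvability, unless P = PSPACE.

Three questions remain. For a fixed $\alpha$, we have not treated $1<\Lambda\le\alpha$. We have not shown that the continuous game belongs to PSPACE. Finally, our margins shrink with the size of the instance, so efficient approximation at a fixed additive tolerance is not excluded.
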